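\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\d{\,\mathrm d}
\def\eps{\varepsilon}
\def\D{\mathsf D}
\def\x{\mathbf x}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\tr{\operatorname{tr}}

\begin{document}

\title{Thresholds and optimal rates in Poisson approximation for large $k$-nearest neighbor balls of determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary 60G55. Secondary 60D05, 60G70.}
\keywords{determinantal process, Ginibre process, hyperuniformity, Kantorovich--Rubinstein distance, lower bound, Poisson approximation}

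\begin{abstract}
We consider the points of a stationary determinantal process in $\R^d$, $d\ge2$, that have an exceptionally large $k$-th nearest neighbor distance in a window of radius $n$, where $k$ may grow arbitrarily fast with $n$. Suppose that the kernel is Hermitian, smooth and exponentially decaying, and that $k$ is at least a large multiple of $\log n$. If the kernel is not a projection, the rescaled points converge to the Poisson process of the same intensity if and only if $k=o((\log n)^d)$. If the kernel is a projection, they converge however large $k$ is. For the Ginibre process we find the order of the Kantorovich--Rubinstein distance uniformly in all $k\ge2$. It passes from $(\log n)^{-3}$ to $(\log n)^{-4}$, with transitions at $k=(\log n)^{1/2}$ and $k=(\log n)^2$.
\end{abstract}
\maketitle

\section{Introduction}

Determinantal point processes are a standard model for repelling points. A stationary determinantal process is hyperuniform, meaning that the variance of the number of points in a ball grows more slowly than the volume, exactly when its Hermitian kernel is a projection. The main example in the plane is the Ginibre process. We show that this distinction decides how far Poisson approximation for large nearest neighbor balls extends.

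Let $\xi$ be a stationary determinantal process on $\R^d$. We write $B_r(x)$ for the closed ball with radius $r$ and center $x$, and $B_r:=B_r(o)$. The thinning
\begin{equation}\label{Xi}
\Xi:=\sum_{x\in\xi\cap B_n}\one\{\xi(B_r(x))\le k\}\,\delta_x
\end{equation}
keeps the points whose $k$-th nearest neighbor is farther away than $r$. We choose $r$ so that the expected size of $\Xi$ does not depend on $n$ and $k$.

Otto \cite{O} studied Poisson approximation for stabilizing thinnings of determinantal processes. For the Ginibre process and $k=1$ he obtained a Poisson limit with error $O(n^{\eps-1/16})$, and he asked about $k\ge2$ \cite[Theorem 2 and Remark 4(ii)]{O}. Lopatto and Otto \cite{LO} treated finite Ginibre matrices, and Moreillon \cite{Mo} derived the Gumbel law of the largest gap. Both papers concern $k=1$. For independent points and fixed $k$, see \cite{BSY,CHO}. Deviations of the number of Ginibre points in a single disk were predicted in \cite{JLM} and determined precisely in \cite{FL}. We know of no earlier result on \eqref{Xi} for determinantal processes with growing $k$.

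Our contributions are the following.

(i) Let $d\ge2$, let the kernel be smooth and exponentially decaying, and let $k$ be at least a large multiple of $\log n$. If the kernel is not a projection, we prove matching upper and lower bounds for the approximation error. They show that the Poisson limit fails from $k\asymp(\log n)^d$ on. If the kernel is a projection, there is no such threshold.

(ii) For the Ginibre process we prove matching bounds for all $k\ge2$ simultaneously. Thus Otto's limit theorem extends to every $k$, fixed or growing, whereas his polynomial rate extends to no $k\ge2$.

The absence of a threshold may be surprising. If $r$ is much larger than $n$, the balls $B_r(x)$, $x\in B_n$, share almost all of their points, so $\Xi$ has no local dependence structure. However, the fluctuations of a hyperuniform count come from the boundary of the ball, and two spheres with distant centers are close to each other only on a small part of their surface. For covariances this effect is well known \cite{Le,KY,JS}. We need it for events of probability $n^{-d}$, jointly and uniformly in $r$.

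Section \ref{sec:model} states the results. Section \ref{sec:prelim} collects facts on tilting, variances and factorial moments. Theorems \ref{th:gen} and \ref{th:gin} are proved in Sections \ref{sec:pr1} and \ref{sec:pr2}.

\section{Model and main results}\label{sec:model}

Let $d\ge2$, and let $K$ be a continuous Hermitian kernel on $\R^d$ whose integral operator satisfies $0\le K\le \mathrm{Id}$. Let $\xi$ be the determinantal process with correlation functions $\rho^{(m)}(x_1,\dots,x_m)=\det(K(x_i,x_j))_{i,j\le m}$. We assume that $\xi$ is stationary with intensity $\rho>0$ and that, for some $c,C>0$,
\begin{equation}\label{ass}
|K(x,y)|\le Ce^{-c|x-y|},\qquad \rho^{(2)}(x,y)\le C|x-y|^2,\qquad x,y\in\R^d.
\end{equation}
The second condition holds whenever $K$ is twice continuously differentiable. We call $K$ a projection if $K^2=K$.

For $\x=(x_1,\dots,x_m)$ with $\rho^{(m)}(\x)>0$, let $\xi^{\x!}$ be the reduced Palm process at $\x$, and let $\xi^{\x}:=\xi^{\x!}+\sum_i\delta_{x_i}$. Fix $\tau>0$. The map $r\mapsto\P(\xi^o(B_r)\le k)$ decreases continuously from $1$ to $0$. For large $n$ and every $k\ge1$ we can therefore fix $r=r(n,k)$ with
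\[
\P(\xi^o(B_r)\le k)=p:=\frac{\tau}{\rho n^d}.
\]
With this $r$ in \eqref{Xi}, the process $\Psi_{n,k}:=\sum_{x\in\Xi}\delta_{x/n}$ has intensity $\tau$ on $B_1$. Let $\nu$ be a Poisson process on $B_1$ with the same intensity. We study the Kantorovich--Rubinstein distance \cite{DST}
\[
\D(n,k):=\mathbf{d_{KR}}(\Psi_{n,k},\nu)=\sup_h|\E h(\Psi_{n,k})-\E h(\nu)|.
\]
Here $h$ runs through the measurable functions of finite configurations that are $1$-Lipschitz for the metric $\sup_A|\omega_1(A)-\omega_2(A)|$. We always have $\D(n,k)\le2\tau|B_1|$.

The constants $c,C>0$ may change from line to line and depend only on $K$ and $\tau$. We write $a\asymp b$ if $cb\le a\le Cb$. The phrase ``for large $n$'' means $n\ge n_0(K,\tau)$. In particular, all estimates are uniform in $k$.

\begin{theorem}\label{th:gen}
Let $d\ge2$ and let $\xi$ be a stationary determinantal process as above, satisfying \eqref{ass}. There is $A=A(K,\tau)\ge1$ such that the following holds for large $n$ and all $k\ge A\log n$.
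\begin{enumerate}
\item[(a)] If $K$ is not a projection, then
\[
\D(n,k)\asymp\min\Big\{1,\frac{k^{1/d}}{\log n}\Big\}^{d+2}.
\]
\item[(b)] If $K$ is a projection, then
\[
\D(n,k)\le C\min\{k^{1-1/d},\log n\}^{-(d+2)}.
\]
If in addition $k\ge A(\log n)^{d/(d-1)}$, then $\D(n,k)\asymp(\log n)^{-(d+2)}$.
\end{enumerate}
\end{theorem}

The Ginibre process on $\mathbb C=\R^2$ has the projection kernel $K(z,w)=\pi^{-1}e^{z\bar w-(|z|^2+|w|^2)/2}$, which satisfies \eqref{ass}. For this process we also determine the rate in the remaining range of $k$.

\begin{theorem}\label{th:gin}
Let $\xi$ be the Ginibre process. For large $n$ and all $k\ge2$,
\[
\D(n,k)\asymp
\begin{cases}
(\log n)^{-3}, & 2\le k\le(\log n)^{1/2},\\
k^{-2/3}(\log n)^{-8/3}, & (\log n)^{1/2}\le k\le(\log n)^2,\\
(\log n)^{-4}, & k\ge(\log n)^2.
\end{cases}
\]
\end{theorem}

The threshold in Theorem \ref{th:gen} is also the threshold for weak convergence.

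\begin{corollary}\label{cor}
In the setting of Theorem \ref{th:gen}, let $k_n\ge A\log n$. Then $\Psi_{n,k_n}$ converges in distribution to $\nu$ if and only if $K$ is a projection or $k_n=o((\log n)^d)$.
\end{corollary}

\begin{remark}
(i) Keeping each Ginibre point independently with a fixed probability $\beta\in(0,1)$ gives the kernel $\beta K$, which is not a projection. For $k_n\ge(\log n)^2$, an arbitrarily small rate of missing points therefore destroys the Poisson limit.

(ii) The proofs give the rates a common form. An exceptional count persists when the center of the ball moves by a distance of some order $\delta$. For $\delta\le1$, a second point lies this close with probability of order $\delta^{d+2}$, and this is the order of $\D(n,k)$. The picture is that of the Poisson clumping heuristic \cite{A}. In the range of moderate deviations, $\delta\asymp\Var\xi(B_r)/(r^{d-1}\log n)$.
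\end{remark}

\section{Preliminaries}\label{sec:prelim}

A test function is a bounded measurable function $f$ on $\R^d$ with bounded support. We write $\|f\|$ for its supremum norm and $\eta(f):=\int f\d\eta$. The Hilbert--Schmidt norm is denoted by $\|\cdot\|_2$.

\subsection{Sums of Bernoulli variables}

The number $S$ of points of a determinantal process in a bounded set is a sum of independent Bernoulli variables. Their parameters are the eigenvalues of the restricted kernel \cite[Theorem 4.5.3]{HKPV}. Let $\mu$ and $s^2\le\mu$ be the mean and variance of such a sum. Its law is unimodal, and Platonov's local limit theorem (see \cite{Pi}) states that
\begin{equation}\label{llt}
\sup_{j\in\mathbb Z}\big|s\,\P(S=j)-(2\pi)^{-1/2}e^{-(j-\mu)^2/(2s^2)}\big|\le C/s
\end{equation}
with an absolute constant. Consequently
\begin{equation}\label{atom}
\sup_j\P(S=j)\le\frac C{1+s},\qquad\text{and}\qquad \P(S=k)\ge\frac c{1+s}\quad\text{if }\mu=k+\tfrac12,\ k\in\mathbb Z.
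\end{equation}
Only the last claim, for bounded $s$, needs an argument. We have $\E(S-\mu)^+=\E(S-\mu)^-\ge1/4$. As the variance is bounded, there are atoms $j_1\le k<j_2$ of mass at least $c$, and unimodality gives the claim.

\subsection{Palm processes and exponential tilting}

We use the usual dilation of $K$ to a projection, see \cite{Ly}. A test function $f$ acts on $L^2(\R^d)\oplus L^2(\R^d)$ as the multiplication operator $f\oplus0$. Let $H$ be a closed subspace whose orthogonal projection $P$ has a locally trace class upper left block. This block is the kernel of a determinantal process $\eta$, which we call the process of $H$. With $P^\perp:=\mathrm{Id}-P$ and real $f$,
\[
\E e^{\eta(f)}=\det(Pe^fP|_H),\qquad \E\eta(f)=\tr(PfP),\qquad \Var\eta(f)=\|P^\perp fP\|_2^2=\tfrac12\|[f,P]\|_2^2.
\]
The process $\xi$ belongs to $H_K:=\{(K^{1/2}u,(\mathrm{Id}-K)^{1/2}u):u\in L^2(\R^d)\}$. By the formula for Palm kernels \cite[Theorem 1.7]{ST}, $\xi^{\x!}$ is the process of the subspace $H_K^{\x}$ of elements whose first component vanishes at $x_1,\dots,x_m$. This subspace has codimension $m$ in $H_K$.

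Let $\Pi_x$ be the projection onto $H_K\ominus H_K^x$. Then $\|\Pi_x-\Pi_y\|_2^2=2\rho^{(2)}(x,y)/\rho^2$. The triangle inequality and stationarity give $\rho^{(2)}(o,jy)\le j^2\rho^{(2)}(o,y)$ for $j\in\mathbb N$. Taking $j=\lceil C/|y|\rceil$, we get from \eqref{ass} that
\begin{equation}\label{quad}
\rho^{(2)}(o,y)\asymp|y|^2,\qquad|y|\le1.
\end{equation}

For a real test function $\varphi$, the tilted process $\eta_\varphi$ has density $e^{\eta(\varphi)}/\E e^{\eta(\varphi)}$ with respect to $\eta$. It is the process of $e^{\varphi/2}H$, see \cite{Bu}. Indeed, $e^{\varphi/2}(Pe^\varphi P)^{-1/2}$ maps $H$ unitarily onto $e^{\varphi/2}H$, so the process of that space has Laplace functional $\det(Pe^{f+\varphi}P)/\det(Pe^\varphi P)$. Tilting preserves codimensions.

\begin{lemma}\label{lem:comp}
Let $\eta$ be the process of $H$, and let $f,\varphi$ be real test functions.
\begin{enumerate}
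\item[(a)] We have $e^{-2\|\varphi\|}\Var\eta(f)\le\Var\eta_\varphi(f)\le e^{2\|\varphi\|}\Var\eta(f)$.
\item[(b)] Let $\eta'$ be the process of a subspace of codimension $m$ in $H$. The means of $\eta'(f)$ and $\eta(f)$ differ by at most $m\|f\|$, and their standard deviations by at most $\sqrt{2m}\|f\|$. Moreover $\E e^{\eta'(f)}\le e^{m\|f\|}\E e^{\eta(f)}$, and $\eta'(U)$ is stochastically smaller than $\eta(U)$ for bounded $U$.
\item[(c)] For bounded sets, $\Cov(\eta(U),\eta(U'))$ is nonpositive if $U\cap U'=\emptyset$ and nonnegative if $U\subset U'$.
\item[(d)] If $f$ is complex, $\|f\|\le1/10$ and $Y:=\eta(f)-\E\eta(f)$, then $|\log\E e^Y-\frac12\E Y^2|\le C\|f\|\,\E|Y|^2$.
\end{enumerate}
\end{lemma}

Part (d) is a variant of an estimate of Breuer and Duits \cite{BD}.

\begin{proof}
(a) Let $V=e^{\varphi/2}$ and let $P_\varphi$ project onto $VH$. Then $P_\varphi=VPV^{-1}P_\varphi$ and $P_\varphi^\perp VP=0$. Since $V$ commutes with $f$,
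\[
P_\varphi^\perp fP_\varphi=P_\varphi^\perp V\,(P^\perp fP)\,V^{-1}P_\varphi.
\]
This gives the upper bound. Tilting back by $-\varphi$ gives the lower bound.

(b) The two projections differ by a projection $\Pi$ of rank $m$. We have $|\tr(\Pi f)|\le m\|f\|$ and $\|[f,\Pi]\|_2\le2\sqrt m\|f\|$. The third claim follows from the first and $\log\E e^{\eta(f)}=\int_0^1\E\eta_{uf}(f)\d u$. The last claim follows from the monotonicity of eigenvalues.

(c) The covariance is $\tr(\one_{U\cap U'}P\one_{U\cap U'})-\tr(\one_UP\one_{U'}P\one_U)$, and $0\le P\one_{U'}P\le P$.

(d) For $0\le u\le1$ put $T_u=Pe^{uf}P|_H$. Then $T_u'=PfP\,T_u+PfP^\perp e^{uf}P$, so
\[
(\log\det T_u)'=\tr(PfP)+\tr(PfP^\perp e^{uf}P\,T_u^{-1}).
\]
Here $T_u^{-1}=\mathrm{Id}+O(\|f\|)$ in operator norm. The bound $\|[f^j,P]\|_2\le j\|f\|^{j-1}\|[f,P]\|_2$ shows that $\|P^\perp e^{uf}P-uP^\perp fP\|_2\le C\|f\|\,\|[f,P]\|_2$. Hence the last trace equals $u\tr(PfP^\perp fP)+O(\|f\|\,\|[f,P]\|_2^2)$. Since $\tr(PfP^\perp fP)=\E Y^2$ and $\|[f,P]\|_2^2=2\E|Y|^2$, integration over $u$ finishes the proof.
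\end{proof}

\subsection{Fluctuations of counts in balls}

By stationarity, $|K(x,y)|^2=J(y-x)$ for a function $J$. The number $\gamma:=\rho-\int J$ is the diagonal value of the positive kernel $K-K^2$. Thus $\gamma\ge0$, with equality exactly for projections. For real test functions,
\begin{equation}\label{cov}
\Cov(\xi(f_1),\xi(f_2))=\gamma\int f_1f_2+\frac12\iint(f_1(z)-f_1(w))(f_2(z)-f_2(w))J(w-z)\d z\d w.
\end{equation}
From now on we write
\[
B:=B_r,\qquad \sigma^2:=\Var\xi(B),\qquad f_y:=\one_{B_r(y)}-\one_B,\qquad\Delta_y:=\xi(f_y).
\]

\begin{lemma}\label{lem:var}
Let $r\ge1$ and $y\ne o$. Then $\Var\Delta_y\le Cr^{d-1}|y|$.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then $\sigma^2\asymp r^d$ and $\Var\Delta_y\ge cr^{d-1}\min\{|y|,r\}$.
\item[(b)] If $\gamma=0$, then $\sigma^2\asymp r^{d-1}$, $\Var\Delta_y\ge cr^{d-1}\min\{|y|,1\}$, and
\[
|\Cov(\xi(B),\xi(B_r(y)))|\le C\sigma^2(|y|^{-1/2}+e^{-cr}).
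\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\int f_y^2\asymp r^{d-1}\min\{|y|,r\}$ and $\gamma\int f_y^2\le\Var\Delta_y\le\rho\int f_y^2$. Also $\sigma^2=\gamma|B|+\frac12\int J(u)\int f_u^2\d u$. Only the last two claims in (b) remain.

Choose $a\in(0,1]$ with $J\ge\rho^2/2$ on $B_{2a}$. Consider the points $z$ with $r-\frac a4\min\{|y|,1\}<|z|\le r$ and $\langle z,y\rangle\le-|z||y|/2$. They fill a volume of at least $cr^{d-1}\min\{|y|,1\}$. They satisfy $|z-y|\ge|z|+|y|/2>r$, so $f_y(z)=-1$. On the set $B_{2a}(z)\setminus B$, which has volume at least $c$, we have $f_y\ge0$. Now \eqref{cov} gives the lower bound.

For the covariance, fix $u=w-z$ in \eqref{cov}. The range $|u|>r/2$ contributes $O(e^{-cr})$. For $|u|\le r/2$, the integrand vanishes unless both $|z|$ and $|z-y|$ are within $|u|$ of $r$. In that case $\big||z|^2-|z-y|^2\big|\le4r|u|$, which confines $z$ to a slab of width $4r|u|/|y|$. Such a slab contains at most a fraction $C(|u|/|y|)^{1/2}$ of any sphere of radius at least $r/2$. The integral over $z$ is therefore at most $Cr^{d-1}|u|^{3/2}|y|^{-1/2}$, and we integrate this against $J$.
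\end{proof}

\subsection{Poisson process approximation}

For $\x\in(\R^d)^m$ and $\ell\in\R$ put
\[
q_\ell(\x):=\rho^{(m)}(\x)\,\P\big(\xi^{\x}(B_r(x_i))\le\ell\text{ for all }i\le m\big),
\]
with $q_\ell(\x):=0$ if $\rho^{(m)}(\x)=0$. These functions are translation invariant, and the functions $q_k$ are the correlation functions of $\Xi$ on $B_n$. Let $e_m:=\int_{(B_n)^m}|q_k(\x)-(\rho p)^m|\d\x$. For every $M\ge1$,
\begin{equation}\label{fme}
\D(n,k)\le\sum_{m=1}^M\frac{2^m}{m!}e_m+\frac{2(2\tau|B_1|)^M}{M!}.
\end{equation}
This follows from the factorial moment expansion \cite{Bl}. Order $\R^d$ lexicographically, let $\omega_{<x}$ be the part of $\omega$ before $x$, and put $\nabla_xh(\omega):=h(\omega+\delta_x)-h(\omega)$. Iterating the identity $h(\omega)=h(\emptyset)+\sum_{x\in\omega}\nabla_xh(\omega_{<x})$ gives
\[
h(\omega)=\sum_{\alpha\subset\omega,\,|\alpha|<M}\nabla_\alpha h(\emptyset)+\sum_{\alpha\subset\omega,\,|\alpha|=M}\nabla_\alpha h(\omega_{<\min\alpha}).
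\]
If $h$ is $1$-Lipschitz and $\alpha\neq\emptyset$, then $|\nabla_\alpha h|\le2^{|\alpha|}$. We take expectations for $\Xi$ and for the Poisson process of intensity $\rho p$ on $B_n$. As $\mathbf{d_{KR}}$ is invariant under scaling, we obtain \eqref{fme}.

\section{Proof of Theorem \ref{th:gen}}\label{sec:pr1}

Let $n$ be large and $L:=\log n$. To prepare both proofs, we assume that either $k\ge L$, or $\xi$ is the Ginibre process and $k\ge2$. Markov's inequality gives $1-p\le\rho|B|/k$. For the Ginibre process we also have $p\ge\P(\xi(B)=0)\ge e^{-C(1+r^4)}$ by \cite[Proposition 7.2.1]{HKPV}. In both cases,
\begin{equation}\label{rlow}
r^d\ge ck,\qquad r^{d-1}\ge cL^{1/4}.
\end{equation}
In particular, $r$ and $\sigma$ tend to infinity with $n$, uniformly in $k$.

\subsection{The tilting parameter}

We write $\P_u$ and $\E_u$ when the process under consideration, $\xi$ or one of its Palm versions, is tilted by $-u\one_B$. Let $N:=\xi^o(B)$, and let $\mu(u)$ and $s(u)^2=-\mu'(u)$ be its mean and variance under $\P_u$. By Lemma \ref{lem:comp}, $s(u)\asymp\sigma$ for $0\le u\le1$.

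Since $p$ is small, the central limit theorem gives $\mu(0)>k+1/2$. Since $p>0$, we have $\lim_{u\to\infty}\mu(u)\le k$. So there is $\theta>0$ with $\mu(\theta)=k+1/2$. Put $t:=\min\{\theta,1\}$, $s:=s(\theta)$ and
\begin{equation}\label{I}
I:=-\log\E e^{-\theta(N-k)}=\int_0^\theta(\mu(u)-k)\d u=\frac\theta2+\int_0^\theta us(u)^2\d u.
\end{equation}

\begin{lemma}\label{lem:theta}
We have $t^2\sigma^2\le CL$ and $p\asymp e^{-I}/(t(1+s))$. If $\theta\le1$, then $\theta^2\sigma^2\asymp L$, $r^d\le C(k+L)$, and
\begin{equation}\label{local}
\P(N=j)\asymp\theta pe^{\theta(j-k)}\qquad\text{for integers $j$ with }|j-k|\le2s.
\end{equation}
\end{lemma}

\begin{proof}
We use the identity
\begin{equation}\label{back}
\P(N=j)=e^{-I}e^{\theta(j-k)}\P_\theta(N=j).
\end{equation}
It gives $p\le e^{-I}$, so $ct^2\sigma^2\le I\le CL$. Together with \eqref{atom} it gives the upper bound for $p$, and also the lower bound if $\theta>1$.

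Let $\theta\le1$. Then $I\le1/2+C\theta^2\sigma^2$, and $p\ge ce^{-I-\theta s}$ by \eqref{llt} and \eqref{back}. Hence $\theta^2\sigma^2\ge cL$. In particular $\theta s$ is large, and \eqref{llt} and \eqref{back} yield the lower bound for $p$ and \eqref{local}. Finally, $\rho|B|\le\mu(0)\le k+1/2+C\theta\sigma^2\le 2k+C(Lr^d)^{1/2}$, so $r^d\le C(k+L)$.
\end{proof}

Let $g$ be the intensity function of $\xi^{o!}$ under $\P_\theta$. By Lemma \ref{lem:comp}(c), $\E_u\xi^{o!}(U)$ decreases in $u$ if $U\subset B$ or $U\supset B$. Thus \eqref{ass} gives
\begin{equation}\label{g}
g(y)\le C|y|^2\quad\text{for almost all }y\in B,\qquad\int_{B_a}g\le Ca^{d+2}\quad\text{for all }a>0.
\end{equation}

\subsection{Nearby points}

The next lemma is a Chernoff bound that loses only a constant factor compared with $p$.

\begin{lemma}\label{lem:chern}
Let $j\ge1$. For almost all $y_1,\dots,y_j$ and $\x=(o,y_1,\dots,y_j)$, the following holds for all $\ell\in\R$ and all real test functions $f$ with $\|f\|\le1$:
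\[
\rho^{(j+1)}(\x)\,\E\Big[\one\{\xi^{\x}(B)\le\ell\}e^{\theta(\ell-\xi^{\x}(B))/2}e^{\xi^{\x}(f)}\Big]\le C^jpe^{\theta(\ell-k)}\,\E_\theta e^{\xi(f)}\prod_{i=1}^jg(y_i).
\]
\end{lemma}

\begin{proof}
Let $\P'$ denote the tilt by $f-\theta\one_B$. The left side equals
\[
\rho^{(j+1)}(\x)\E e^{-\theta(\xi^{\x}(B)-k)}\;\cdot\;\E_\theta e^{\xi^{\x}(f)}\;\cdot\;e^{\theta(\ell-k)}\sum_{i\le\ell}e^{-\theta(\ell-i)/2}\P'(\xi^{\x}(B)=i).
\]
By Campbell's formula, the first factor is $\rho e^{-I}$ times the $j$-th correlation function of $\xi^{o!}$ under $\P_\theta$. By Hadamard's inequality it is at most $\rho e^{-I}\prod_ig(y_i)$. The second factor is at most $e^{2(j+1)}\E_\theta e^{\xi(f)}$ by Lemma \ref{lem:comp}(b).

By Lemma \ref{lem:comp}(a) and (b), the standard deviation $s'$ of $\xi^{\x}(B)$ under $\P'$ satisfies $s\le es'+\sqrt{2j}$. By \eqref{atom}, the sum is therefore at most $C\sqrt j/(t(1+s))$. Lemma \ref{lem:theta} finishes the proof.
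\end{proof}

\begin{lemma}\label{lem:drift}
Let $u:=e^{-4}t/2$. For all $y\in\R^d$,
\[
\E_\theta e^{-u\Delta_y}\le\exp(-u\,\E_\theta\Delta_y/2),\qquad\E_\theta\Delta_y\ge ct\Var\Delta_y.
\]
If $\theta\le1$, then also $\E_\theta e^{\theta\Delta_y}\le\exp(C\theta^2\Var\Delta_y)$.
\end{lemma}

\begin{proof}
Let $\Lambda(v):=\log\E_\theta e^{-v\Delta_y}$. Stationarity gives $\Lambda(\theta)=\Lambda(0)=0$, so $\Lambda(t)\le0$ by convexity. By Lemma \ref{lem:comp}(a), $e^{-2}\Lambda''(0)\le\Lambda''(v)\le e^2\Lambda''(0)$ for $|v|\le1$. Taylor's formula for $\Lambda(t)$ yields
\begin{equation}\label{drift}
t\Lambda''(0)\le2e^2\,\E_\theta\Delta_y.
\end{equation}
Hence $\Lambda(u)\le-u\E_\theta\Delta_y+e^2u^2\Lambda''(0)/2\le-u\E_\theta\Delta_y/2$.

The proof of \eqref{drift} works for any positive tilting parameter. With $t$ in place of $\theta$, it gives $\E_t\Delta_y\ge ct\Var\Delta_y$, again by Lemma \ref{lem:comp}(a). Since $\Delta_y=\xi(B_r(y)\setminus B)-\xi(B\setminus B_r(y))$, Lemma \ref{lem:comp}(c) shows that $\E_\theta\Delta_y\ge\E_t\Delta_y$. Finally, if $\theta\le1$, then $\Lambda(-\theta)=\Lambda(-\theta)-2\Lambda(0)+\Lambda(\theta)\le C\theta^2\Var\Delta_y$.
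\end{proof}

If $\xi^{\x}(B)\le\ell$ and $\xi^{\x}(B_r(y_i))\le\ell$, then
\[
1\le e^{u(\ell-\xi^{\x}(B_r(y_i)))}\le e^{\theta(\ell-\xi^{\x}(B))/2}e^{-u\xi^{\x}(f_{y_i})}.
\]
The two lemmas therefore give, for $\ell\le k+1/\theta$ and almost everywhere,
\begin{equation}\label{cluster}
q_\ell(o,y_1,\dots,y_j)\le C^jp\,\exp\Big(-c\max_{i\le j}t\,\E_\theta\Delta_{y_i}\Big)\prod_{i=1}^jg(y_i).
\end{equation}

\subsection{Distant points}

Put $\eps:=L^{-(d+5)}$ and $R:=\eps^{-40(d+1)}$. Given $\x=(x_1,\dots,x_m)$, join two points if their distance is at most $R$. We call the connected components $\x_\alpha$ the blocks of $\x$. Note that $R$ is a power of $\log n$ and may be far smaller than $r$.

\begin{lemma}\label{lem:fact}
Suppose that $K$ is a projection or that $r\le L^2$. There is $b\ge0$ with $\theta b\le L^{-(d+2)}$ and $\P(N\le k\pm b)=p(1+O(L^{-(d+2)}))$ such that, for all $m\le2\log L$ and $\x\in(\R^d)^m$,
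\[
(1-C\eps)\prod_\alpha q_{k-b}(\x_\alpha)-e^{-L^2}\le q_k(\x)\le(1+C\eps)\prod_\alpha q_{k+b}(\x_\alpha)+e^{-L^2}.
\]
\end{lemma}

\begin{proof}
Suppose that $l$ points are divided into groups at mutual distance at least $R/2$. Then
\begin{equation}\label{det}
\big|\rho^{(l)}-\text{(product of the correlation functions of the groups)}\big|\le C^le^{-cR}.
\end{equation}
To see this, interpolate linearly between the kernel matrix and its block diagonal part. All these matrices are positive semidefinite with diagonal $\rho$, so their cofactors are bounded by $\rho^{l-1}$. The entries that change are $O(e^{-cR})$.

\emph{Case 1: $r\le\eps^{-40}$.} We take $b=0$. Let $U:=\bigcup_jB_r(x_j)$. For $v\in\R^m$ put $\chi:=\exp(i\sum_jv_j\one_{B_r(x_j)})-1$. Then
\[
\rho^{(m)}(\x)\,\E\exp\Big(i\sum_jv_j\xi^{\x!}(B_r(x_j))\Big)=\sum_{l\ge0}\frac1{l!}\int_{U^l}\rho^{(m+l)}(\x,\mathbf z)\prod_{j=1}^l\chi(z_j)\d\mathbf z.
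\]
The parts of $U$ that belong to different blocks are at distance at least $R/2$. By \eqref{det}, the right side differs from the product of the same expressions for the blocks by at most $\exp(Cmr^d-cR)$. Fourier inversion gives the same bound for the joint probabilities of the counts, multiplied by the correlation functions. We sum over at most $(k+1)^m\le e^{Cmr^d}$ values of the counts. Since $R\ge\eps^{-40}r^d$, the total error is below $e^{-L^2}$.

\emph{Case 2: $r>\eps^{-40}$.} Now $K$ is a projection and $\sigma\ge c\eps^{-20}$. By Lemma \ref{lem:theta}, $\theta\le1$ and $\theta\sigma\asymp L^{1/2}$. We take $b:=2\eps L^2\sigma$. Then $1\le b\le s$ and $\theta b\le L^{-(d+2)}$, so \eqref{local} gives the claim on $\P(N\le k\pm b)$.

By \eqref{det} we may assume that $\rho^{(m)}(\x)>0$. Define $X\in\R^m$ by $X_j:=(\xi^{\x}(B_r(x_j))-\rho|B|)/\sigma$. Define $\tilde X$ in the same way, but with an independent process $\xi^{\x_\alpha}$ for each block. Let $\Sigma$ be the block diagonal part of the correlation matrix of $(\xi(B_r(x_j)))_{j\le m}$.

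By Lemmas \ref{lem:comp}(b) and \ref{lem:var}(b), both vectors have means $O(m/\sigma)$ and covariances $\Sigma_{jl}+O(m/\sigma+R^{-1/2})$. Put $T:=\eps^{-4}$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^m$. Since $m^3(T^3/\sigma+T^2R^{-1/2})\le\eps$, Lemma \ref{lem:comp}(d) gives
\begin{equation}\label{mgf}
\E e^{\langle z,X\rangle}=e^{\langle z,\Sigma z\rangle/2}(1+O(\eps)),\qquad z\in\mathbb C^m,\ |z|\le T,
\end{equation}
and the same holds for $\tilde X$.

We now smooth and apply Cram\'er's change of measure. Let $Z$ be an independent standard Gaussian vector, $Y:=X+\eps Z$ and $\Sigma':=\Sigma+\eps^2\mathrm{Id}$. For $w\in[-L^2,L^2]^m$ put $a:=\Sigma'^{-1}w$. Then $|a|\le\sqrt mL^2\eps^{-2}\le T/2$. The density of $Y$ at $w$ is
\[
(2\pi)^{-m}\int_{\R^m}e^{-\langle a+iv,w\rangle}\,\E e^{\langle a+iv,Y\rangle}\d v.
\]
For $|v|\le T/2$, the integrand equals $e^{-\langle a,w\rangle/2}e^{-\langle v,\Sigma'v\rangle/2}(1+O(\eps))$ by \eqref{mgf}. For all $v$, its modulus is at most $2e^{-\langle a,w\rangle/2}e^{-\eps^2|v|^2/2}$. Moreover, as $\det\Sigma'\le2^m$,
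\[
\int_{|v|>T/2}e^{-\eps^2|v|^2/2}\d v\le(4\pi/\eps^2)^{m/2}e^{-\eps^2T^2/16}\le\eps\le\eps\int e^{-\langle v,\Sigma'v\rangle/2}\d v.
\]
Hence, on $[-L^2,L^2]^m$, the density of $Y$ is $1+O(\eps)$ times the centered Gaussian density with covariance $\Sigma'$. The same is true for $\tilde X+\eps Z$.

By \eqref{mgf} and Chernoff's bound, each of $Y$, $\tilde X+\eps Z$ and $Z$ leaves this cube with probability at most $e^{-L^3}$. It follows that, for every $\ell\in\R$,
\[
\P\big(\max_jX_j\le\ell\big)\le(1+C\eps)\,\P\big(\max_j\tilde X_j\le\ell+2\eps L^2\big)+Ce^{-L^3},
\]
and likewise with $X$ and $\tilde X$ exchanged. We multiply by $\rho^{(m)}(\x)\le\rho^m$ and use \eqref{det}.
\end{proof}

\subsection{Upper and lower bounds}

In the next two propositions, the constants in the conclusion depend on those in the hypothesis.

\begin{proposition}\label{prop:up}
Suppose that $K$ is a projection or that $r\le L^2$. Let $0<\kappa\le CL$ satisfy
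\begin{equation}\label{hyp}
t\,\E_\theta\Delta_y\ge c\min\{\kappa|y|,L^{1/4}\},\qquad y\in\R^d.
\end{equation}
Then $\D(n,k)\le C\kappa^{-(d+2)}$.
\end{proposition}

\begin{proof}
As $\D(n,k)$ is bounded, we may assume that $\kappa$ exceeds a large constant. Put $\beta:=\kappa^{-(d+2)}$ and $M:=\lceil\log\kappa\rceil\le2\log L$. Then $M^{d+4}\beta\le1/2$, and the last term in \eqref{fme} is at most $\beta$. It suffices to prove $e_m\le C^m\beta$ for $m\le M$.

We apply Lemma \ref{lem:fact}. Its additive error contributes at most $|B_n|^me^{-L^2}\le\beta$. The tuples whose blocks are all singletons contribute at most $C^mL^{-(d+2)}\le C^m\beta$. The integral of $(\rho p)^m$ over the other tuples is at most $C^m(R/n)^d\le C^m\beta$. It remains to integrate $\prod_\alpha q_{k+b}(\x_\alpha)$ over these other tuples.

A block of $j+1\ge2$ points has diameter at most $MR$. By \eqref{g}, \eqref{cluster} and \eqref{hyp},
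\begin{align*}
|B_n|\int_{(B_{MR})^j}q_{k+b}(o,\mathbf y)\d\mathbf y
&\le C^j\int_0^\infty a^{j(d+2)}\kappa e^{-c\kappa a}\d a+C^j(MR)^{j(d+2)}e^{-cL^{1/4}}\\
&\le(Cj^{d+2}\beta)^j.
\end{align*}
In the last step we used that $(MR)^{j(d+2)}\beta^{-j}\le e^{C(\log L)^2}$. Each singleton contributes a bounded factor. There are at most $m^{2l}$ partitions of $m$ points into $m-l$ blocks, since each is determined by a spanning forest with $l$ edges. The integral is therefore at most
\[
C^m\sum_{l\ge1}m^{2l}(m^{d+2}\beta)^l\le2C^mm^{d+4}\beta.\qedhere
\]
\end{proof}

Let $h_*(\omega)$ be the number of points of $\omega$ that have another point of $\omega$ within distance $1$.

\begin{proposition}\label{prop:low}
Let $c/L\le\delta\le1$ and suppose that $\int_{B_\delta}q_k(o,y)\d y\ge cp\delta^{d+2}$. Then $\E h_*(\Xi)\ge c\delta^{d+2}$ and $\D(n,k)\ge c\delta^{d+2}$.
\end{proposition}

\begin{proof}
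Let $S:=\one\{N\le k\}\,\#\{y\in\xi^{o!}\cap B_\delta:\xi^o(B_r(y))\le k\}$. By hypothesis, $\E S\ge cp\delta^{d+2}$. Lemma \ref{lem:chern} with $j=2$ and $f=0$, together with \eqref{g}, gives $\E S(S-1)\le Cp\delta^{2(d+2)}\le C\E S$. Hence $\P(S\ge1)\ge(\E S)^2/\E S^2\ge cp\delta^{d+2}$, and
\[
\E h_*(\Xi)\ge\rho|B_{n-1}|\,\P(S\ge1)\ge c\delta^{d+2}.
\]
For the Poisson process of intensity $\rho p$ on $B_n$, the mean of $h_*$ is $O(n^{-d})$. A unit ball contains only boundedly many points with mutual distances above $1$. So adding a point changes $h_*$ by a bounded amount, and a constant multiple of $h_*$ is $1$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:mod}
Suppose that $\theta\le1$, and let $\kappa:=\theta^2r^{d-1}\asymp Lr^{d-1}/\sigma^2$ and $\delta:=\min\{1,1/\kappa\}$. Then $\D(n,k)\asymp\delta^{d+2}$ and $\E h_*(\Xi)\ge c\delta^{d+2}$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:var} and \ref{lem:theta}, $\kappa\asymp L$ if $K$ is a projection, and $\kappa\asymp L/r$ otherwise. In both cases, Lemmas \ref{lem:var} and \ref{lem:drift} give $\theta\,\E_\theta\Delta_y\ge c\min\{\kappa|y|,L\}$. The upper bound is trivial if $\kappa\le1$. If $\kappa>1$, then $K$ is a projection or $r\le CL$, and Proposition \ref{prop:up} applies.

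For the lower bound, let $|y|\le\delta$ and $\x=(o,y)$. Put $\ell:=k-a/\theta$ with a large constant $a$. By Lemma \ref{lem:comp}(b), $\xi^{\x}(B)$ is stochastically smaller than $N+1$. Since $\theta s\to\infty$, \eqref{quad} and \eqref{local} give
\[
\rho^{(2)}(\x)\,\P(\xi^{\x}(B)\le\ell)\ge c|y|^2\,\P(N\le\ell-1)\ge ce^{-a}|y|^2p.
\]
If $\xi^{\x}(B)\le\ell$ and $\xi^{\x}(B_r(y))>k$, then $e^{\theta\xi^{\x}(f_y)}\ge e^a$. Also $\E_\theta e^{\theta\Delta_y}\le e^{C\kappa|y|}\le C$ by Lemmas \ref{lem:var} and \ref{lem:drift}. Lemma \ref{lem:chern} with $f=\theta f_y$ and \eqref{g} now give, for almost all such $y$,
\[
\rho^{(2)}(\x)\,\P\big(\xi^{\x}(B)\le\ell,\ \xi^{\x}(B_r(y))>k\big)\le Ce^{-2a}|y|^2p.
\]
The constants in these two bounds do not depend on $a$. We fix $a$ large and subtract, which gives $q_k(o,y)\ge c|y|^2p$. Proposition \ref{prop:low} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
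(a) By \eqref{rlow} and Lemma \ref{lem:var}, $\sigma^2\ge cAL$. For large $A$, the bound $t^2\sigma^2\le CL$ of Lemma \ref{lem:theta} forces $\theta\le1$, and then $r^d\asymp k$. Lemma \ref{lem:mod} applies with $\kappa\asymp L/k^{1/d}$.

(b) If $\theta\le1$, Lemma \ref{lem:mod} gives $\D(n,k)\asymp L^{-(d+2)}$. For large $A$ this covers all $k\ge AL^{d/(d-1)}$, because then $\sigma^2\ge cA^{1/2}L$. If $\theta>1$, put $\kappa:=r^{d-1}$. Then $\kappa\le CL$ by Lemma \ref{lem:theta}, and \eqref{hyp} follows from Lemmas \ref{lem:var}(b) and \ref{lem:drift} and from \eqref{rlow}. Since $\kappa\ge ck^{1-1/d}$, Proposition \ref{prop:up} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Convergence in $\mathbf{d_{KR}}$ implies convergence in distribution, so Theorem \ref{th:gen} gives sufficiency.

Suppose that $K$ is not a projection and that $k_n/(\log n)^d$ is bounded below along a subsequence. By Lemma \ref{lem:mod}, $\E h_*(\Xi)$ is bounded below along it. Assume that $\Psi_{n,k_n}$ converges in distribution to $\nu$. As $\nu$ is simple, $h_*(\Xi)\to0$ in probability. The total masses $\Xi(B_n)$ converge in distribution and have the same mean as their limit, so they are uniformly integrable. Since $h_*(\Xi)\le\Xi(B_n)$, we get $\E h_*(\Xi)\to0$, a contradiction.
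\end{proof}

\section{Proof of Theorem \ref{th:gin}}\label{sec:pr2}

Let $\xi$ be the Ginibre process. Lemma \ref{lem:mod} covers the case $\theta\le1$. For $\theta>1$ we have to describe the layer of points that the tilt pushes out of $B$.

The functions $z^je^{-|z|^2/2}/\sqrt{\pi j!}$, $j\ge0$, form an orthonormal basis of the range of $K$. They stay orthogonal under a radial tilt, and passing to $\xi^{o!}$ removes the function with $j=0$. Put
\[
\varpi_j(v):=e^{-v}\frac{v^j}{j!},\qquad Q_j:=\sum_{i\le j}\varpi_i(r^2),\qquad Z_j:=Q_j+e^{-u}(1-Q_j).
\]
The $j$-th basis function has mass $Q_j$ outside $B$, and $\sum_{j\ge0}(1-Q_j)=r^2$. The intensity $\rho_u$ of $\xi$ under $\P_u$ therefore satisfies
\[
\rho_u(z)=\frac1\pi\sum_{j\ge0}\frac{\varpi_j(|z|^2)}{Z_j}\ge\frac1\pi,\qquad|z|>r.
\]
The mean number of points missing from $B$ is the increasing function
\[
G(u):=r^2-\E_u\xi(B)=\sum_{j\ge0}\Big(\frac{Q_j}{Z_j}-Q_j\Big)=\int_{B^c}\Big(\rho_u-\frac1\pi\Big).
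\]

\begin{lemma}\label{lem:layer}
Let $r$ be large. For all $u>0$ we have $\rho_u\le(1+u)/\pi$ outside $B$ and $G(u)\le Cr\sqrt u$. For $1\le u\le r^2$,
\begin{equation}\label{layer}
\rho_u(z)-1/\pi\ge cu\qquad\text{if }r<|z|\le r+u^{-1/2},
\end{equation}
and consequently $G(u)\ge cr\sqrt u$.
\end{lemma}

\begin{proof}
For $|z|>r$ put $F_j:=\sum_{i\le j}\varpi_i(|z|^2)\le Q_j$ and $F_{-1}:=0$. Then $Z_j\ge\max\{F_j,e^{-u}\}$, so
\[
\pi\rho_u(z)\le\sum_j\frac{F_j-F_{j-1}}{\max\{F_j,e^{-u}\}}\le\int_0^1\frac{\mathrm dv}{\max\{v,e^{-u}\}}=1+u.
\]

For $u\le1$, Lemma \ref{lem:comp}(a) gives $G(u)\le Cu\sigma^2\le Cr\sqrt u$. Let $u\ge1$. The $j$-th term of $G(u)$ is at most $\min\{1-Q_j,e^uQ_j\}$. The terms with $j\ge r^2$ sum to at most $r$, the standard deviation of a Poisson variable with mean $r^2$. For $j<r^2$ we have $Q_j\le e^{-(r^2-j)^2/(2r^2)}$, so these terms sum to at most $Cr\sqrt u$.

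To prove \eqref{layer}, put $a:=r\sqrt u/8$ and consider the integers $j\in[r^2-2a,r^2-a]$. Stirling's formula gives $\varpi_i(r^2)\ge cr^{-1}e^{-(r^2-i)^2/r^2}$ for $1\le i\le r^2$. Summing over $j-r\le i\le j$, we get $Q_j\ge ce^{-(1+\sqrt u/4)^2}\ge ce^{-u}$. Hence $Z_j\le CQ_j$. Also $1-Z_j=(1-e^{-u})(1-Q_j)\ge c$.

Comparison with a geometric series gives $\varpi_j(r^2)/Q_j\ge1-j/r^2\ge a/r^2$. For $z$ as in \eqref{layer},
\[
\log\frac{\varpi_j(r^2)}{\varpi_j(|z|^2)}=\int_{r^2}^{|z|^2}\Big(1-\frac jv\Big)\d v\le\frac{(|z|^2-r^2)(|z|^2-j)}{r^2}\le12.
\]
All terms of $\pi\rho_u(z)-1=\sum_j\varpi_j(|z|^2)(1-Z_j)/Z_j$ are nonnegative. We have found at least $a/2$ terms of size at least $ca/r^2$. So the sum is at least $ca^2/r^2\ge cu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gin}]
The assertion is equivalent to
\begin{equation}\label{goal}
\D(n,k)\asymp L^{-8/3}\min\{k+L^{1/2},L^2\}^{-2/3}.
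\end{equation}
If $\theta\le1$, Lemma \ref{lem:theta} gives $r\ge cL$ and $r^2\le C(k+L)$, so $k\ge cL^2$. Lemma \ref{lem:mod} gives $\D(n,k)\asymp L^{-4}$, as required. From now on let $\theta>1$, and put $\kappa:=r\theta$.

\emph{Step 1: the size of $\kappa$.} With $u=\theta$ in the definition of $Z_j$,
\[
1\le\E_\theta\xi^{o!}(B)=\sum_{j\ge1}\frac{e^{-\theta}(1-Q_j)}{Z_j}\le\frac{e^{-\theta}r^2}{Q_1}\le e^{r^2-\theta}.
\]
So $\theta\le r^2$. By Lemma \ref{lem:layer}, $G(\theta)\asymp r\sqrt\theta$, and $G(u)\le G(\theta)/2$ for $u\le c\theta$. Since $\mu(u)=r^2-G(u)+O(1)$, formula \eqref{I} gives
\[
I=\int_0^\theta(G(\theta)-G(u))\d u+O(\theta)\asymp r\theta^{3/2}.
\]
We have $s^2\le k\le Cr^2$, so Lemma \ref{lem:theta} gives $\log(1/p)=I+O(\log r)$. Thus $L\asymp r\theta^{3/2}$. It follows that
\[
r\le\kappa\le CL,\qquad\kappa\asymp r^{1/3}L^{2/3},\qquad r^2=k+G(\theta)+O(1)\le k+Cr^{2/3}L^{1/3}.
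\]
With \eqref{rlow} we obtain $r^2\asymp k+L^{1/2}$ and $k\le CL^2$. Hence the right side of \eqref{goal} has the order $\kappa^{-4}$.

\emph{Step 2: the upper bound.} We check \eqref{hyp}. For $|y|\ge1$, Lemmas \ref{lem:var} and \ref{lem:drift} give $\E_\theta\Delta_y\ge cr$.

Let $|y|<1$. The set $B_r(y)\setminus B$ contains all $z$ with $r<|z|\le r+|y|/4$ and $\langle z,y\rangle\ge|z||y|/2$. By Lemma \ref{lem:comp}(c), $\rho_\theta\le1/\pi$ on $B$. Therefore \eqref{layer} yields
\[
\E_\theta\Delta_y\ge\int_{B_r(y)\setminus B}\Big(\rho_\theta-\frac1\pi\Big)\ge cr\theta\min\{|y|,\theta^{-1/2}\}\ge c\min\{\kappa|y|,r\}.
\]
As $r\ge cL^{1/4}$, Proposition \ref{prop:up} gives $\D(n,k)\le C\kappa^{-4}$.

\emph{Step 3: the lower bound.} The moduli of the points of $\xi^{o!}$ are distributed as independent variables $X_j$, $j\ge1$, with $X_j^2\sim\mathrm{Gamma}(j+1,1)$ \cite[Section 4.7]{HKPV}. We have $\P(X_j>r)=Q_j$. Let $S:=\#\{j\ge2:X_j\le r\}$. Every set of $k-1$ indices arises by adding one index to a set of $k-2$ indices. Hence
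\[
\P(S=k-1)\le\P(S=k-2)\sum_{j\ge2}\frac{1-Q_j}{Q_j}\le\frac{r^2}{Q_2}\,\P(S=k-2).
\]
Since $r^2Q_1/Q_2\le2$, we get
\[
p=\P(S\le k-2)+Q_1\P(S=k-1)\le3\,\P(S\le k-2).
\]
For $\delta\le1$ it follows that
\[
\E\big[\xi^{o!}(B_\delta)\one\{N\le k\}\big]\ge\P(X_1\le\delta)\,\P(S\le k-2)\ge cp\delta^4.
\]

Let $U:=B_{r+\delta}\setminus B$. If $N\le k$ and $\xi^{o!}(U)=0$, then $\xi^o(B_r(y))\le k$ for every $y\in B_\delta$. On $U$ we have $g\le\rho_\theta\le C\theta$. By Lemma \ref{lem:chern} with $j=2$ and $f=0$, and by \eqref{g},
\[
\frac1\rho\int_{B_\delta}q_k(o,y)\d y\ge\E\big[\xi^{o!}(B_\delta)\one\{N\le k\}(1-\xi^{o!}(U))\big]\ge(c-C\theta r\delta)\,p\delta^4.
\]
We take $\delta$ to be a small constant multiple of $1/\kappa$. Proposition \ref{prop:low} then gives $\D(n,k)\ge c\kappa^{-4}$, which proves \eqref{goal}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{A} D. Aldous, \emph{Probability Approximations via the Poisson Clumping Heuristic}, Springer, 1989.
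\bibitem{Bl} B. B{\l}aszczyszyn, Factorial moment expansion for stochastic systems, \emph{Stochastic Process. Appl.} 56 (1995).
\bibitem{BSY} O. Bobrowski, M. Schulte and D. Yogeshwaran, Poisson process approximation under stabilization and Palm coupling, \emph{Ann. H. Lebesgue} 5 (2022).
\bibitem{BD} J. Breuer and M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, \emph{Adv. Math.} 265 (2014).
\bibitem{Bu} A. I. Bufetov, Multiplicative functionals of determinantal processes, \emph{Russian Math. Surveys} 67 (2012).
\bibitem{CHO} N. Chenavier, N. Henze and M. Otto, Limit laws for large $k$th-nearest neighbor balls, \emph{J. Appl. Probab.} 59 (2022).
\bibitem{DST} L. Decreusefond, M. Schulte and C. Th\"ale, Functional Poisson approximation in Kantorovich--Rubinstein distance with applications to U-statistics and stochastic geometry, \emph{Ann. Probab.} 44 (2016).
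\bibitem{FL} M. Fenzl and G. Lambert, Precise deviations for disk counting statistics of invariant determinantal processes, arXiv:2003.07776.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, American Mathematical Society, 2009.
\bibitem{JS} J. Jalowy and H. Stange, Box-covariances of hyperuniform point processes, arXiv:2506.13661.
\bibitem{JLM} B. Jancovici, J. L. Lebowitz and G. Manificat, Large charge fluctuations in classical Coulomb systems, \emph{J. Stat. Phys.} 72 (1993).
\bibitem{KY} M. Krishnapur and D. Yogeshwaran, Stationary random measures: covariance asymptotics, variance bounds and central limit theorems, arXiv:2411.08848.
\bibitem{Le} J. L. Lebowitz, Charge fluctuations in Coulomb systems, \emph{Phys. Rev. A} 27 (1983).
\bibitem{LO} P. Lopatto and M. Otto, Maximum gap in complex Ginibre matrices, arXiv:2501.04611.
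\bibitem{Ly} R. Lyons, Determinantal probability: basic properties and conjectures, \emph{Proceedings of the ICM}, Seoul, 2014, Vol. IV.
\bibitem{Mo} P. Moreillon, Largest bulk gap of the complex Ginibre ensemble, arXiv:2608.20101.
\bibitem{O} M. Otto, Couplings and Poisson approximation for stabilizing functionals of determinantal point processes, arXiv:2402.08588.
\bibitem{Pi} J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, \emph{J. Combin. Theory Ser. A} 77 (1997).
\bibitem{ST} T. Shirai and Y. Takahashi, Random point fields associated with certain Fredholm determinants I, \emph{J. Funct. Anal.} 205 (2003).
\end{thebibliography}

\end{document}
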